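# The Limits of Welfare Analysis in a Nonparametric Choice Model: The Case of Voucher Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamat and Norris bound the average willingness to pay for a school voucher using a two-arm lottery. We ask how far richer lotteries could narrow such bounds in their baseline model, which has unrestricted income effects and no liquidity constraints. Randomizing every voucher amount is not enough. If true utility is additively separable and concave in money, the identified set in their application would remain about \$1,980 wide or more. If the list of eligible schools is also randomized, the worst-case width over tuitions and populations is exactly one third of the voucher's face value. If each voucher may have $m$ tiers, the worst-case width is of order $1/m^2$ under utility maximization, but of order $1/m$ under the weak substitutes restriction that Kamat and Norris use. With $N\ge\max\{m^3,3\}$ subjects, the worst-case minimax error is of order $1/(m\min\{m,\log N\})$, even for adaptive designs. Point identification in every population requires the experiment to approach every price vector obtained by charging a fee for the voucher.

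## 1 Introduction

A cost-benefit analysis of a subsidy needs to know what recipients would pay for it. Kamat and Norris (2020), henceforth KN, show how to bound this quantity nonparametrically from discrete experimental variation in prices. For the \$7,500 voucher of the DC Opportunity Scholarship Program (OSP), their baseline bounds are \$362 and \$5,239. That lottery had two arms, so one might hope to close the gap by adding more. Under quasilinear utility this works: by the envelope theorem, randomizing the voucher amount identifies welfare.

In this paper, we show that it fails in KN's model, and we measure by how much. A voucher pays no more than tuition, so it subsidizes different schools by different amounts. With income effects, its value then depends on demand at prices that ordinary vouchers do not generate.

Our first contribution is to determine the limits of three increasingly rich experiments. The first randomizes the amount. The second also randomizes the list of eligible schools. The third lets each voucher sort the eligible schools into $m$ tiers with different amounts. For a target voucher of face value $\tau$, the table gives the supremum of the width of the identified set over all tuition profiles and populations.

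| Experiment | Utility maximization | Weak substitutes only (KN) |
|---|---|---|
| All amounts | $\tau$ | $\tau$ |
| All amounts and eligibility lists | exactly $\tau/3$ | between $\tau/3$ and $\tau/2$ |
| All $m$-tier vouchers | between $\tau/(14m^2)$ and $8\tau/m^2$ | between $\tau/(4m)$ and $\tau/(m+1)$ |

Our second contribution is the comparison of the two columns. KN start from utility maximization but impose only one of its implications, weak substitutes. For tiered experiments, using the whole model improves their worst-case rate from $1/m$ to $1/m^2$, and no valid method improves it further.

We also derive the minimax error in finite samples and a necessary condition for point identification. For the OSP, we obtain a floor on the width that applies to standard preferences and can be computed from KN's estimates.

Our lower bounds concern a researcher who, like KN, does not assume away income effects. The table reports worst cases, and particular data may be more informative.

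Section 2 presents the identification analysis and Section 3 its extensions. Section 4 treats the OSP, Section 5 compares our bounds with KN's, and Section 6 concludes. Proofs are in the Appendix.

### 1.1 Related Literature

Bhattacharya (2015, 2018) expresses welfare in this model through demand. Fukasawa (2026) interprets the expression as a consumer surplus integral along a particular path. KN compute bounds for a given finite set of prices. For binary choice, Pitman and Torgovitsky (2026) review the sharp bounds on mean willingness to pay, which shrink to a point as prices fill the support of valuations. Hausman and Newey (2016) find that rich price variation need not identify average welfare when demand is continuous. We know of no earlier result on how much classes of voucher experiments can reveal in multinomial choice.

Several of our tools come from elsewhere. The quadratic gain from Chebyshev polynomials, and its optimality, go back to approximate inclusion–exclusion (Linial and Nisan, 1990; Nisan and Szegedy, 1994). Chierichetti et al. (2024) use this idea to predict random utility choices from small menus. Their menu size grows with the number of alternatives, whereas our upper bounds do not depend on it. Our finite-sample argument follows the moment-matching method of Lepski et al. (1999) and Wu and Yang (2019). The constant $1/3$ uses three uniform variables with a constant sum, a construction found in Gaffke and Rüschendorf (1981).

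## 2 Baseline Identification Analysis

### 2.1 Model

School $j\in\{1,\dots,J\}$ charges tuition $p_j>0$. Alternative $0$ pools the options that are never subsidized, and $p_0=0$. An individual with income $Y$ who receives a subsidy $z$ at alternative $j$ obtains utility
$$u_j(z)=U_j(Y-p_j+z).$$
As in KN, each $u_j:\mathbf R\to\mathbf R$ is continuous and strictly increasing, and is otherwise unrestricted. We normalize $\max_j u_j(0)=0$. A *population* $P$ is any distribution of $(u_0,\dots,u_J)$.

At a subsidy vector $\delta$, with $\delta_0=0$, the individual chooses the alternative $D(\delta)$ that maximizes $u_j(\delta_j)$. Ties go to the smallest index. Demand and take-up are
$$q_j(\delta)=\Pr\{D(\delta)=j\},\qquad Q(\delta)=\sum_{j:\,\delta_j>0}q_j(\delta).$$
Every population satisfies KN's baseline restriction.

**Assumption W** (Weak substitutes). Each $q_j$ is weakly decreasing in $\delta_k$ for every $k\ne j$.

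### 2.2 Parameter of Interest

The target voucher gives subsidies $\Delta_j=\min\{\tau,p_j\}$. Willingness to pay $B$ solves $\max_j u_j(\Delta_j-B)=0$, and our parameter is $\theta=E[B]$. Let
$$s_j=\inf\{z\ge0:u_j(z)\ge0\}\in[0,\infty]$$
be the subsidy at which school $j$ becomes as good as the individual's unsubsidized choice. Define the *fee path* by $\delta^t_j=(\Delta_j-t)^+$. These are the net subsidies when using the voucher costs a fee $t$.

**Proposition 1.** *We have $B=\max_{j\ge1}(\Delta_j-s_j)^+$ and*
$$\theta=\int_0^\tau Q(\delta^t)\,dt.\tag{1}$$

Formula (1) is Bhattacharya's, and is Proposition 1 of KN in our notation.

### 2.3 Experiments and Identified Sets

An *experiment* is a set $\mathcal D\subseteq\prod_j[0,p_j]$ of subsidy vectors, or arms, at which all choice probabilities are observed. Given a true population $P$, we consider two identified sets:

- $\Theta_U(P,\mathcal D)$ collects the values of $\theta$ over populations that match $P$'s demand on $\mathcal D$.
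- $\Theta_W(P,\mathcal D)$ collects the values of (1) over demand functions that match it and satisfy Assumption W.

Both are intervals, and $\Theta_U\subseteq\Theta_W\subseteq[0,\tau]$. For finite $\mathcal D$, the set $\Theta_W$ is KN's baseline identified set.

**Definition T** (Tiers). The experiment $\mathcal D_m$ consists of all vectors $\delta_j=\min\{a_j,p_j\}$, where $a\in[0,\infty)^J$ takes at most $m$ distinct positive values. The *amount experiment* $\mathcal D_A$ consists of those with $a_1=\dots=a_J$.

A school with $a_j=0$ is ineligible. Thus $\mathcal D_1$ contains every counterfactual policy that KN evaluate. Let $\omega_U(m)$ and $\omega_W(m)$ be the suprema of the widths of $\Theta_U(P,\mathcal D_m)$ and $\Theta_W(P,\mathcal D_m)$ over $J$, tuitions and $P$. A lower bound on the width for one experiment also holds for every subset of its arms.

### 2.4 Randomizing the Amount

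Let $G(a)$ be take-up when a voucher of amount $a$ is valid at every school. Let
$$R=\sum_{j\ge1}(\tau-\Delta_j)\,q_j(\Delta)$$
be the face value left unspent by users of the target voucher, per person offered it.

**Proposition 2.** *Suppose that $\max_jp_j\ge\tau$.*

*(i) For every population,*
$$\sup\Theta_U(P,\mathcal D_A)=\sup\Theta_W(P,\mathcal D_A)=\int_0^\tau G(a)\,da.$$

*(ii) Suppose that in $P$ every individual has $U_j(y)=w(y)+v_j$ with $w$ concave, where $w$ and $v$ may vary across individuals. Then this supremum is at least $\theta(P)+R$. Hence both identified sets have width at least $R$.*

Part (ii) includes every quasilinear population. The intuition is that a family attending a cheap school may have an expensive school as its second choice. A fee would remove the benefit at the cheap school while leaving most of it at the expensive one. Varying the amount need never reveal this second choice.

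If everyone attends a school whose tuition is close to zero, then $R$ is close to $\tau$. This gives the first row of the table.

### 2.5 Randomizing Eligibility

Removing schools from the program reveals second choices. The next result gives the exact value of this information in the worst case.

**Proposition 3.** $\omega_U(1)=\tau/3$.

The upper bound comes from a simple design. Draw $X_1,X_2,X_3$, each uniform on $[0,2\tau/3]$, such that $X_1+X_2+X_3=\tau$. Offer the amount $X_1$ at the schools with $\Delta_j>X_1+X_2$. If $\bar Q$ is overall take-up, then for all tuitions and populations
$$\tfrac23\tau\bar Q\ \le\ \theta\ \le\ \tfrac23\tau\bar Q+\tfrac13\tau.\tag{2}$$
In the worst case, this one take-up rate is as informative as all enrollment shares under all amounts and lists.

### 2.6 Randomizing Tiers

**Proposition 4.** *For every $m\ge1$,*
$$\frac{\tau}{14m^2}\ \le\ \omega_U(m)\ \le\ \frac{8\tau}{m^2}.$$

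Rounding the fee path to $m$ tiers gives an error of order $1/m$. To do better, we measure mean take-up under random vouchers with $1,\dots,m$ tiers and extrapolate to infinitely many. Utility maximization makes the corresponding refusal rates the successive moments of a distribution on $[0,1]$, which allows the extrapolation.

The lower bound does not need large differences in the marginal utility of income. For any $L>1$, the proof gives two observationally equivalent populations whose utilities are concave and piecewise linear, with slopes in $[1,L]$. Their values of $\theta$ differ by at least $\frac{3}{40}(1-1/L)\tau/m^2$.

## 3 Extensions

### 3.1 Finite Samples

Suppose that $N$ independently drawn individuals each make one choice. The researcher assigns each an arm in $\mathcal D_m$, possibly at random and depending on earlier observations. For given tuitions, the minimax error is the infimum over designs and estimators of $\sup_PE|\hat\theta-\theta(P)|$. Let $\rho(m,N)$ be its supremum over $J$ and tuitions.

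**Proposition 5.** *There are absolute constants $c,C>0$ such that, whenever $N\ge\max\{m^3,3\}$,*
$$\frac{c\,\tau}{m\min\{m,\log N\}}\ \le\ \rho(m,N)\ \le\ \frac{C\,\tau}{m\min\{m,\log N\}}.$$

Extrapolation therefore gains a logarithmic factor over rounding in samples of polynomial size. The full quadratic gain takes a sample exponential in $m$.

### 3.2 Point Identification

By (1), observing the fee path identifies $\theta$. The following converse covers arbitrary subsidy experiments.

**Proposition 6.** *Fix the tuitions and $\tau$. If $\Theta_U(P,\mathcal D)$ is a singleton for every $P$, then the closure of $\mathcal D$ contains $\delta^t$ for all $t\in[0,\tau]$. In particular, $\mathcal D_m$ point identifies $\theta$ in every population if and only if $m$ is at least the number of distinct values among $\Delta_1,\dots,\Delta_J$.*

Fees are also efficient. Since $Q(\delta^t)$ is decreasing in $t$, the two fees $\tau/3$ and $2\tau/3$ guarantee width at most $\tau/3$, matching all of $\mathcal D_1$. With a uniformly drawn fee, $\tau$ times the sample take-up rate has expected absolute error at most $\tau/(2\sqrt N)$.

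## 4 Implications for the DC Opportunity Scholarship Program

The floor $R$ can be recovered from KN's estimates. Among recipients, 69.8% attend a program school, and the voucher lowers government school enrollment by 61.3 percentage points. KN report a net cost of \$113, using an administrative cost of \$200 per user and a government school cost of \$5,355. Average tuition paid by the voucher is therefore
$$\sum_j\Delta_jq_j(\Delta)\approx113-200(0.698)+5355(0.613)\approx3256.$$
Up to rounding and sampling error, $R\approx7500(0.698)-3256\approx\$1{,}980$.

Suppose that the true population is as in Proposition 2(ii), for example a logit model in which utility falls with price. Then the nonparametric bounds from any experiment that varies only the amount have width at least $R$. About 40% of KN's baseline width of \$4,877 would survive any number of such arms and subjects.

The proof also qualifies a remark in KN's Section 4.2, that willingness to pay cannot exceed the subsidy at the school attended. Take $\Delta=(0.1,1)$, $u_0(z)=z$, $u_1(z)=z-0.05$ and $u_2(z)=(z-0.05)/100$. This individual attends school 1 with a subsidy of $0.1$, yet has $B=0.95$. The remark does hold under the conditions of Proposition 2(ii).

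## 5 Comparison to the Weak Substitutes Bounds

**Proposition 7.** *For every $m\ge1$,*
$$\frac{\tau}{4m}\ \le\ \omega_W(m)\ \le\ \frac{\tau}{m+1}.$$
*Moreover, for every $m\ge2$ there are $2m$ schools and a population $P$ such that $\Theta_U(P,\mathcal D_2)$ is a singleton, while $\Theta_W(P,\mathcal D_m)$ has width at least $\tau/(5m)$.*

Under Assumption W alone, rounding is thus optimal up to a constant. In the example, two-tier arms show that different schools attract disjoint groups of families. Utility maximization then forces their take-up rates to add. Weak substitutes permits the addition to stop after $m$ schools.

## 6 Conclusion

Bounds on the value of a voucher can stay wide even when its amount and eligibility list vary without restriction. Adding tiers reduces the worst-case width at rate $1/m$ under KN's shape restriction and at rate $1/m^2$ under their full model. A researcher who wants narrow bounds without restricting income effects should randomize a fee for using the voucher.

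## Appendix: Proofs

All populations that we construct from scratch have $u_0(z)=z$. In them, a school with nonpositive utility is never chosen. In A.3, A.4, A.5 and A.7 we rescale so that $\tau=1$.

### A.1 Proof of Proposition 1

Let $b=\max_{j\ge1}(\Delta_j-s_j)^+$. Then $u_j(\Delta_j-b)\le0$ for all $j$. If $b>0$, equality holds at a school attaining the maximum. If $b=0$, it holds at $D(0)$. Strict monotonicity gives $B=b$.

At any $\delta\ge0$, an individual takes up if and only if some subsidized school beats the unsubsidized choice $D(0)$ at utility $0$, with ties broken by index. This has two consequences.

**(T1)** Take-up occurs if $\delta_j>s_j$ for some $j$. It occurs only if $\delta_j\ge s_j$ and $\delta_j>0$ for some $j$.

**(T2)** The take-up event at $\delta$ is the union over $j$ of the take-up events when school $j$ alone receives $\delta_j$.

By (T1), $\Pr\{B>t\}\le Q(\delta^t)\le\Pr\{B\ge t\}$. Integration gives (1). ∎

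We also record that Assumption W implies
$$Q(\delta)\le Q(\delta')\quad\text{for }0\le\delta\le\delta'.\tag{3}$$
Indeed, each alternative unsubsidized at $\delta'$ is also unsubsidized at $\delta$, and has weakly higher demand there.

### A.2 Proof of Proposition 2

*(i)* Since $\delta^t_j\le\min\{\tau-t,p_j\}$, (3) gives $Q(\delta^t)\le G(\tau-t)$. Hence $\sup\Theta_W\le\int_0^\tau G$.

Let $\underline s=\min\{s_j:s_j<\Delta_j\}$, with $\underline s=\tau$ if this set is empty. For $0<a\le\tau$, we claim that the individual takes up amount $a$ if and only if $\underline s<a$. Sufficiency follows from (T1). Conversely, suppose that school $j$ is chosen. If its utility is positive, then $s_j<\min\{a,p_j\}\le\Delta_j$. If its utility is zero, the tie rule forces $u_0(0)<0$, so some school has $s_k=0$. The claim follows, and so $\int_0^\tau G=E[\tau-\underline s]$.

Fix $\eta>0$ and a school $h$ with $p_h\ge\tau$. For an individual with $\underline s<\tau$, let $V(a)=\max_ju_j(\min\{a,p_j\})$. This function is nonnegative and nondecreasing, and $V(\underline s+\eta)>0$. Replace $u_h$ by
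$$\tilde u_h(z)=\max\{u_h(z),\ \kappa(z-\underline s-\eta)\},\qquad \kappa=\frac{V(\underline s+\eta)}{2p_h}.$$
This is continuous and strictly increasing.

At $z=\min\{a,p_h\}$, the added line is negative if $a<\underline s+\eta$, and is at most $V(\underline s+\eta)/2$ otherwise. It is therefore strictly below $V(a)$ for every $a\ge0$. No choice in $\mathcal D_A$ changes, and neither does the normalization.

The new willingness to pay is at least $\tau-\underline s-\eta$. Letting $\eta\downarrow0$ gives $\sup\Theta_U\ge\int_0^\tau G$.

*(ii)* An individual who does not take up the target voucher has $\underline s=\tau$ and $B=0$. Consider one who does, so that $B>0$, and let $D=D(\Delta)$. We claim that $B\le\Delta_D-\underline s$.

This is immediate if $\Delta_D=\tau$. Otherwise school $D$ is free. For any alternative $k$, write $c_k=p_k-\Delta_k\ge0$. Optimality of $D$ and concavity give
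$$v_k-v_D\le w(Y)-w(Y-c_k)\le w(Y-B)-w(Y-B-c_k).$$
So $D$ remains optimal after paying $B$, which means $u_D(\Delta_D-B)=0$. Thus $s_D=\Delta_D-B<\Delta_D$, and $\underline s\le s_D$ proves the claim.

Every user therefore has $\tau-\underline s-B\ge\tau-\Delta_D$. Taking expectations gives $\int_0^\tau G-\theta\ge R$. ∎

### A.3 Proof of Proposition 3

*Upper bound.* Let $\xi$ be uniform on $[0,1]$ and set
$$\tfrac32(X_1,X_2,X_3)=\begin{cases}(\xi,\ \xi+\frac12,\ 1-2\xi),&\xi<\frac12,\\[2pt](\xi,\ \xi-\frac12,\ 2-2\xi),&\xi\ge\frac12.\end{cases}$$
Each $X_i$ is uniform on $[0,2/3]$, and their sum is one. In the design of Section 2.5, eligible schools receive exactly $X_1$.

Fix an individual, and let $\phi$ be her take-up probability over the draw of $\xi$. By (T1), take-up requires a school with $s_j\le X_1$ and $\Delta_j>X_1+X_2$. It therefore implies $X_2<B$, and so $\frac23\phi\le B$.

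If $B=\Delta_j-s_j>0$, she takes up whenever $X_1>s_j$ and $X_3>1-\Delta_j$. The union bound gives
$$\tfrac23\phi\ge\tfrac23-s_j-(1-\Delta_j)=B-\tfrac13.$$
The inequality $\frac23\phi\ge B-\frac13$ also holds when $B=0$. Averaging over individuals proves (2).

*Lower bound.* Let $J\ge3$ and $p_j=\Delta_j=j/J$. To any sequence $0\le s_1\le\dots\le s_J$ with $s_j\le(j-1)/J$, associate the utilities $u_j(z)=J^{-j}(z-s_j)$.

Consider an arm of $\mathcal D_1$ with amount $a>0$ whose cheapest eligible school is $k$. If $s_k\ge a$, no school has positive utility and $0$ is chosen. If $s_k<a$, school $k$ has positive utility and is chosen, because for every eligible $j>k$:

- if $a\le p_k$, then $u_j(\delta_j)\le J^{-j}(a-s_k)\le u_k(\delta_k)$;
- if $a>p_k$, then $u_j(\delta_j)\le J^{-j}\le J^{-k-1}\le u_k(\delta_k)$.

At $\delta=0$, alternative $0$ is chosen. Demand on $\mathcal D_1$ thus depends only on the marginal distributions of the $s_j$.

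For the first population, draw $\xi$ uniformly on $[0,1]$ and set
$$s_j=\begin{cases}\min\{(\xi-\frac13)^+,\ (j-1)/J\},&j/J\le\xi+\frac13,\\[2pt](j-1)/J,&\text{otherwise.}\end{cases}$$
This sequence is admissible. Using the largest $j$ in the first case,
$$\theta_1\ge E\min\{\xi+\tfrac13,1\}-\tfrac1J-E(\xi-\tfrac13)^+=\tfrac79-\tfrac1J-\tfrac29.$$

For the second population, set $s'_j=F_j^{-1}(\xi)$, where $F_j^{-1}$ is the quantile function of $s_j$. Quantiles preserve the ordering and the ranges of the $s_j$. This sequence is therefore admissible and has the same marginals.

For $t\ge1/J$, the event $\Delta_j-s_j>t$ requires $j/J-\frac13\le\xi<j/J+\frac13-t$. Its probability is at most $(\frac23-t)^+$. In the second population, the events $\{\Delta_j-s'_j>t\}$ have these same probabilities and are nested, since each is an initial interval of values of $\xi$. Hence
$$\theta_2\le\tfrac1J+\int_0^1(\tfrac23-t)^+\,dt=\tfrac1J+\tfrac29.$$
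Thus $\theta_1-\theta_2\ge\frac13-\frac2J$. Let $J\to\infty$. ∎

### A.4 Proof of Proposition 4

Define a *random $n$-tier voucher* as follows. Draw $t,a_1,\dots,a_n$ independently and uniformly on $[0,1]$. Give school $j$ the largest $a_i$ that is at most $\Delta_j-t$, or zero if there is none. This arm lies in $\mathcal D_n$. Let $\bar Q_n$ be its mean take-up.

**Lemma A.1.** *For each integer $r\ge1$ there are numbers $c_1,\dots,c_{2r-1}$ with $\sum_l|c_l|\le81^{r-1}$ such that, for all integers $k\ge1$, tuitions and populations,*
$$0\le\theta-\sum_{l=1}^{2r-1}c_l\bar Q_{kl}\le\frac{2}{kr^2}.$$

*Proof.* Fix an individual. Let $\lambda_t$ be the Lebesgue measure of $\bigcup_j(s_j,\Delta_j-t]\subseteq[0,1]$. Then $\lambda_t=0$ for $t\ge B$, and $\lambda_t\ge B-t$ for $t<B$. By (T1), up to a null event she takes up exactly when some $a_i$ falls in this set. Therefore
$$\bar Q_n=E\int_0^1\big[1-(1-\lambda_t)^n\big]\,dt.$$

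Let $C_{r-1}$ be the Chebyshev polynomial of the second kind, defined by $C_{r-1}(\cos\varphi)=\sin(r\varphi)/\sin\varphi$. Its fourth power is an even polynomial, so we can define the $c_l$ by
$$H(y)=y\left(\frac{C_{r-1}(\sqrt y)}{r}\right)^4=\sum_{l=1}^{2r-1}c_ly^l.$$
The recurrence $C_{n+1}(x)=2xC_n(x)-C_{n-1}(x)$ shows that the absolute values of the coefficients of $C_n$ sum to at most $3^n$. This gives the bound on $\sum_l|c_l|$.

Since $H(1)=1$,
$$\theta-\sum_lc_l\bar Q_{kl}=E\int_0^BH\big((1-\lambda_t)^k\big)\,dt.$$
On $[0,1)$ we have $0\le H(y)\le\min\{1,\ r^{-4}y/(1-y)^2\}$. For $\lambda\in(0,1]$ and $y=(1-\lambda)^k\le e^{-k\lambda}$,
$$\frac{y}{(1-y)^2}\le\frac{1}{4\sinh^2(k\lambda/2)}\le\frac1{(k\lambda)^2}.$$
As $\lambda_t\ge B-t$, the integral lies between $0$ and $\int_0^\infty\min\{1,(kr^2x)^{-2}\}\,dx=2/(kr^2)$. ∎

Taking $k=1$ and $r=\lceil m/2\rceil$ uses at most $m$ tiers and proves the upper bound.

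The lower bound relies on two classical facts about polynomials on $[0,b]$.

- *Markov's inequality.* A polynomial of degree at most $d$ that is bounded by $M$ in absolute value has derivative bounded by $2d^2M/b$.
- *Duality* (see Lepski et al., 1999; Wu and Yang, 2019). Let $f$ be continuous, with best uniform approximation error $e_d$ by polynomials of degree at most $d$. Then there are probability measures $\nu_0,\nu_1$ on $[0,b]$ with equal first $d$ moments and $\int f\,d(\nu_0-\nu_1)=2e_d$.

**Lemma A.2.** *Let $d,n\ge1$ be integers and $b\in(0,1]$, with $n\ge4d^2/b$. There are probability measures $\nu_0,\nu_1$ on $[0,b]$ with equal first $d$ moments and $\int(1-\pi)^n\,d(\nu_0-\nu_1)(\pi)\ge3/10$.*

*Proof.* Let $F$ be a best approximation to $f(\pi)=(1-\pi)^n$. Applying Markov's inequality to $F-\frac12$ gives $|F'|\le(1+2e_d)n/4$. Since $1/n\le b$,
$$1-e^{-1}-2e_d\le F(0)-F(1/n)\le(1+2e_d)/4.$$
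Hence $2e_d\ge\frac45(\frac34-e^{-1})>\frac3{10}$, and duality completes the proof. ∎

*Test types.* Take $n$ schools with $p_j=\Delta_j=j/n$. Let $\varepsilon=1/n$ and $L>1$, and define
$$\ell_j(z)=\varepsilon+z-\Delta_j,\qquad g_j(z)=\min\{\ell_j(z),\ \varepsilon+L(z-\Delta_j)\}.\tag{4}$$
Type $x\in\{0,1\}^n$ has $u_j=\ell_j$ if $x_j=1$, and $u_j=g_j$ otherwise. By Proposition 1, $B=\varepsilon$ if $x\ne0$, and $B=\varepsilon/L$ if $x=0$.

The functions $\ell_j$ and $g_j$ agree for $z\ge\Delta_j$, and both are nonpositive for $z\le\Delta_j-\varepsilon$. So $x_j$ can affect choice only if $\delta_j$ lies in the window $I_j=(\Delta_j-\varepsilon,\Delta_j)$. A subsidy in $I_j$ is positive and below tuition, so it equals a tier amount. The windows are disjoint. Consequently:

**(T3)** Each arm of $\mathcal D_m$ has $\delta_j\in I_j$ for at most $m$ schools, and choice at that arm depends only on their bits $x_j$.

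Apply Lemma A.2 with $d=m$, $b=1$ and $n=4m^2$. In population $P_i$, draw $\pi\sim\nu_i$ and then independent Bernoulli$(\pi)$ bits. The probability of any event involving at most $m$ bits is the integral of a polynomial in $\pi$ of degree at most $m$. By (T3), $P_0$ and $P_1$ have the same demand on $\mathcal D_m$. Since $\Pr_i\{x=0\}=\int(1-\pi)^n\,d\nu_i$,
$$\theta(P_1)-\theta(P_0)\ge\frac{3}{10n}\Big(1-\frac1L\Big).\tag{5}$$
Letting $L\to\infty$ gives $\omega_U(m)\ge3/(40m^2)>1/(14m^2)$. ∎

### A.5 Proof of Proposition 5

*Upper bound.* In Lemma A.1, take
$$r=\min\left\{\lceil m/2\rceil,\ 1+\left\lfloor\frac{\log N}{12\log81}\right\rfloor\right\},\qquad k=\left\lfloor\frac m{2r-1}\right\rfloor\ge\frac m{4r}.$$
Let $\Gamma=\sum_l|c_l|\le N^{1/12}$. For each subject, independently draw $l$ with probability $|c_l|/\Gamma$ and offer a random $kl$-tier voucher. Record $\Gamma\operatorname{sign}(c_l)$ if she takes it up, and zero otherwise.

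The sample mean has bias at most $8/(mr)$ in absolute value. Since $N\ge m^3$, its standard deviation is at most
$$N^{-5/12}\le\frac{N^{-1/12}}{m}\le\frac{12}{m\log N}.$$
As $r$ is at least a constant multiple of $\min\{m,\log N\}$, the upper bound follows.

*Lower bound.* Let $d=\lceil\log_2(2N)\rceil$ and $L=2$. If $d\ge m$, then $\min\{m,\log N\}$ is at least a constant multiple of $m$. The indistinguishable pair in A.4 then gives the result.

If $d<m$, construct $P_0$ and $P_1$ in the same way, using Lemma A.2 with $b=d/(11m)$ and $n=44md$. The indicator of an event involving $m$ bits is a multilinear polynomial in those bits. By Möbius inversion, each coefficient of degree $i$ is at most $2^i$ in absolute value. The probabilities of the event under $P_0$ and $P_1$ therefore differ by at most
$$\sum_{i=d+1}^m\binom mi(2b)^i\le\sum_{i>d}\Big(\frac{2emb}{i}\Big)^i\le\sum_{i>d}2^{-i}\le\frac1{2N}.$$
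By (T3), this bounds the total variation distance between the choice distributions at every arm.

Couple the two experiments one subject at a time, using the same arm while the histories agree. The full histories then have total variation distance at most $1/2$. Any estimator consequently has expected absolute error at least $(\theta(P_1)-\theta(P_0))/4$ under one of the two populations. By (5), this is at least $3/(3520\,md)$. Finally, $d$ is at most a constant multiple of $\min\{m,\log N\}$. ∎

### A.6 Proof of Proposition 6

Suppose that the closure of $\mathcal D$ misses a point of the fee path. By continuity, it misses some $\delta^t$ with $0<t<\max_j\Delta_j$. Let $A=\{j:\Delta_j>t\}$. Choose $0<\varepsilon<\min_{j\in A}\delta^t_j$ such that every arm differs from $\delta^t$ by at least $\varepsilon$ in some coordinate.

For $j\in A$, use the utilities (4) with this $\varepsilon$ and with $\Delta_j$ replaced by $\delta^t_j$. For each other school, let $u_j(z)=M(z-\varepsilon/2)$, where $M\varepsilon/2>\varepsilon+\max_kp_k$. A type $x\in\{0,1\}^A$ has $B=t+\varepsilon$ if $x\ne0$, and $B=t+\varepsilon/L$ otherwise.

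Let $x$ be uniform on the vectors of even weight in one population, and on those of odd weight in the other. Only the first contains $x=0$, so their values of $\theta$ differ. Any $|A|-1$ bits have the same distribution in both.

At an arm with $\delta_j\ge\varepsilon$ for some $j\notin A$, the choice lies outside $A$ and does not depend on $x$. At any other arm, some $j\in A$ has $|\delta_j-\delta^t_j|\ge\varepsilon$, so the choice does not depend on $x_j$. The two populations thus have the same demand on $\mathcal D$, which proves the first claim.

Let $K$ be the number of distinct values among $\Delta_1,\dots,\Delta_J$. If $m\ge K$, then $\mathcal D_m$ contains the fee path. If $m<K$, take $0<t<\min_{j\ge1}\Delta_j$. Every vector near $\delta^t$ has at least $K$ distinct positive coordinates, with all subsidies strictly below tuition. None of these vectors belongs to $\mathcal D_m$. ∎

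### A.7 Proof of Proposition 7

*Upper bound.* Let $h=1/(m+1)$. For $t>0$, round each coordinate of $\delta^t$ down to a multiple of $h$. The result $\hat\delta^t$ lies in $\mathcal D_m$ and satisfies $\delta^{t+h}\le\hat\delta^t\le\delta^t$. By (3), every admissible demand function satisfies
$$\int_0^1Q(\hat\delta^t)\,dt\ \le\ \int_0^1Q(\delta^t)\,dt\ \le\ \int_0^1Q(\hat\delta^t)\,dt+h.$$
The outer integrals are observed, so the width is at most $h$.

*Lower bound.* Use the types (4) with $n=2m$. Let $P$ be uniform on the $n$ types with exactly one nonzero bit.

Rank pairs (utility, index) by higher utility and then by lower index. At any $\delta\in\mathbf R^n$, let $\gamma$ be the best of $(0,0)$ and the pairs $(g_j(\delta_j),j)$, and let $j^*$ be its index. Let $S$ be the set of schools whose pair $(\ell_j(\delta_j),j)$ strictly beats $\gamma$. The type with $x_j=1$ chooses $j$ if $j\in S$, and chooses $j^*$ otherwise. Hence
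$$q_j(\delta)=\frac1n1\{j\in S\}+\Big(1-\frac{|S|}n\Big)1\{j=j^*\}.$$
Define $q'$ by the same formula with $S$ replaced by $S'$, the set of its $\min\{m,|S|\}$ members with the best pairs $(\ell_j(\delta_j),j)$.

Membership in $S$ requires $\ell_j(\delta_j)>\max\{0,g_j(\delta_j)\}$, and hence $\delta_j\in I_j$. By (T3), $q'=q$ on $\mathcal D_m$.

To verify Assumption W, raise $\delta_k$ and consider $j\ne k$. The pairs of school $k$ improve, $\gamma$ weakly improves, and all other pairs stay fixed. So $j$ can neither enter $S'$ nor become $j^*$. If $j$ remains $j^*$, then $\gamma$ is unchanged and $|S'|$ cannot fall. Both terms of $q'_j$ therefore weakly decrease.

Take-up along the fee path is as follows.

| Fee | Under $q$ | Under $q'$ |
|---|---|---|
| $0<t<\varepsilon/L$ | $1$ | $1$ |
| $\varepsilon/L\le t<\varepsilon$ | $1$ | $1/2$ |
| $t\ge\varepsilon$ | $0$ | $0$ |

The two values of (1) differ by $(1-1/L)/(4m)$. Letting $L\to\infty$ gives the bound on $\omega_W(m)$, and $L=5$ gives width at least $1/(5m)$.

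*Point identification.* Consider any population that matches $P$ on $\mathcal D_2$. Let $A_j$ be the take-up event when school $j$ alone receives $\delta^t_j$. By (T2), $Q(\delta^t)=\Pr(\bigcup_jA_j)$, and the data reveal $\Pr(A_j)$ and $\Pr(A_j\cup A_k)$.

For $t<\varepsilon/L$, each $A_j$ has probability one. For $t\ge\varepsilon$, each has probability zero. In between, $\Pr(A_j)=1/n$ and $\Pr(A_j\cup A_k)=2/n$ for $j\ne k$. The $n$ events are then disjoint up to null sets, so their union has probability one. By (1), $\theta=\varepsilon$. ∎
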